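# Zeroth-Order Algorithms Can Beat Stochastic Gradient Methods for Nonconvex-Strongly-Concave Minimax Problems under Strong Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic minimax problems that are nonconvex in $x\in\mathbb R^{d_1}$ and strongly concave in $y\in\mathbb R^{d_2}$, under the Strong Growth Condition (SGC) with constant $\rho$. Known zeroth-order algorithms for these problems imitate gradient methods. They pay a dimension factor for doing so, and they inherit a polynomial dependence on the condition number $\kappa$. We show that function values can be far more informative than gradients. We first design an algorithm that uses two function values per sample and finds an $\epsilon$-stationary point with $\tilde{\mathcal O}(\rho(d_1d_2+d_2^4)\epsilon^{-2})$ samples, where $\kappa$ appears only in logarithms. We then prove, for $d_1=d_2=d$ in a wide range, that every randomized algorithm observing stochastic gradients needs $\rho\,\epsilon^{-2}\exp(\Omega(\sqrt{\log d\log\kappa}))$ samples, even with many gradients per sample. The advantage of function values exceeds any given power of $d$ for polynomially large $\kappa$, and it reaches $\exp(d^{\Omega(1)})$ for larger $\kappa$.

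## 1 Introduction

Zeroth-order algorithms optimize a function from its values alone. They are used for black-box attacks, simulation-based design and learning with bandit feedback. The usual method is to build a gradient estimator from two values and pass it to a first-order algorithm, which multiplies the complexity by the dimension [1]. This loss is unavoidable in several convex and nonconvex models [2, 3, 4], so function values are generally regarded as the weaker kind of information.

We examine this view for the stochastic minimax problem

$$\min_{x\in\mathbb R^{d_1}}\ \max_{y\in\mathbb R^{d_2}}\ f(x,y)=\mathsf E_\xi F(x,y,\xi),\tag{1}$$

where $f$ is smooth, possibly nonconvex in $x$, and strongly concave in $y$. Wang, Balasubramanian, Ma and Razaviyayn [5] analyzed zeroth-order methods for (1) under the SGC [6, 7], a noise model motivated by over-parametrized learning. They obtained the rate $\epsilon^{-2}$ of gradient methods, with additional dimension factors, and proposed lower bounds as future work. Their analysis takes stochastic gradient methods as the benchmark. We show that under their noise assumption the benchmark can be beaten by a superpolynomial factor.

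For first-order algorithms, the dimension-free theory of (1) is well developed. The complexity is $\tilde\Theta(\sqrt\kappa\epsilon^{-2})$ with exact gradients [8], and $\Theta(\kappa\epsilon^{-4})$ under bounded variance [9, 10, 11]. In convex minimization, cutting-plane methods replace powers of $\kappa$ by powers of the dimension when the oracle is sufficiently accurate [12]. Relative gradient errors are known to obstruct acceleration [13].

For zeroth-order algorithms, bounds for minimax problems appear in [5, 14, 15]. Cutting-plane methods based on accurate values, or on values with bounded additive noise, are given in [12, 16, 17]. Exact values are known to help gradient methods on one-dimensional nonconvex problems [18]. Our separation has a different cause, namely the way noise interacts with an ill-conditioned concave problem.

**Our Contributions.** Table 1 compares the results with earlier bounds.

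(i) We show that the SGC, which is a condition on gradients, bounds the noise in function differences by the optimality gap. The bound involves neither $\kappa$ nor the dimension.

(ii) We use this to design a zeroth-order proximal cutting-plane algorithm, `ZO-PCP`. Its complexity is nearly linear in $\rho$, $d_1$ and $\epsilon^{-2}$, polynomial in $d_2$, and polylogarithmic in $\kappa$.

(iii) We prove that no stochastic gradient algorithm has complexity $\mathrm{poly}(d,\log\kappa)\epsilon^{-2}$. The lower bound allows several gradients per sample, so it covers variance-reduced methods, and it holds with smooth samples.

| Algorithm | Order | Complexity under the SGC |
|---|---|---|
| `ZO-SGDA` [5] | 0th | $\mathcal O(\rho\kappa^5(d_1+d_2)\epsilon^{-2})$ |
| `ZO-SGDMSA` [5] | 0th | $\tilde{\mathcal O}(\rho(\kappa d_1+\kappa^2d_2)\epsilon^{-2})$ |
| `ZO-PCP` (Theorem 1) | 0th | $\tilde{\mathcal O}(\rho(d_1d_2+d_2^4)\epsilon^{-2})$ |
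| Any algorithm, $d_1=d_2=d$ (Theorem 2) | 1st | $\rho\,\epsilon^{-2}\exp(\Omega(\sqrt{\log d\log\kappa}))$ |

*Table 1: Numbers of oracle calls. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors only.*

Section 2 gives the assumptions and the noise bound. Section 3 presents the algorithm, Section 4 the lower bound, and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries

Write $g(x)=\max_yf(x,y)$ and $y^*(x)=\operatorname{argmax}_yf(x,y)$.

**Assumption 1.** The gradient $\nabla f$ is $\ell$-Lipschitz, and $f(x,\cdot)$ is $\tau$-strongly concave for every $x$. We set $\kappa=\ell/\tau$. Moreover, $g(0)-\inf g\le\Delta$ and $g(0)-f(0,0)\le\Delta$.

**Assumption 2 (Strong Growth Condition).** Each $F(\cdot,\cdot,\xi)$ is continuously differentiable, $\mathsf EF=f$ and $\mathsf E\nabla F=\nabla f$. For some $\rho\ge1$,

$$\mathsf E\|\nabla_xF\|^2\le\rho\|\nabla_xf\|^2,\qquad \mathsf E\|\nabla_yF\|^2\le\rho\|\nabla_yf\|^2\qquad\text{at every }(x,y).$$

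This is Assumption 3 of [5] with $\rho=\max(\rho_1,\rho_2)$. As in [5], the samples need not be concave in $y$. We leave $y$ unconstrained because, at a maximizer on the boundary of a constraint set, the SGC does not force the noise to vanish.

### 2.1 Noise of zeroth-order differences

Let $\mathcal N(x,y)=F(x,y,\xi)-f(x,y)$, and write $\|X\|_{L^2}=(\mathsf EX^2)^{1/2}$.

**Proposition 2.1.** *Under Assumptions 1 and 2, for all $x,x',y$,*

$$\|\mathcal N(x,y)-\mathcal N(x,y^*(x))\|_{L^2}\le\sqrt\rho\,\big(g(x)-f(x,y)\big),\tag{2}$$

$$\|\mathcal N(x,y)-\mathcal N(x',y)\|_{L^2}\le\sqrt\rho\,\|x-x'\|\max_{x''\in[x,x']}\|\nabla_xf(x'',y)\|.\tag{3}$$

The noise in a difference of values is the integral of the gradient noise along *any* path between the two points. A straight segment can lose a factor $\sqrt\kappa$ in (2), whereas the gradient-ascent curve loses nothing. A zeroth-order algorithm benefits from this curve without having to find it.

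### 2.2 Complexity Measure

In one *$K$-point call*, the algorithm selects at most $K$ points, and then a fresh sample $\xi$ is drawn, as in [19]. The zeroth-order oracle returns $F(\cdot,\xi)$ at these points. The first-order oracle returns $\nabla F(\cdot,\xi)$ at these points. Algorithms may be randomized and adaptive, and we count only oracle calls.

A point $\bar x$ is *$\epsilon$-stationary* if $\|\nabla g(\bar x)\|\le\epsilon$. We write $\mathcal T=\ell\Delta/\epsilon^2$ and assume $\mathcal T\ge1$.

## 3 A Zeroth-order Algorithm for Stochastic Minimax Problems

By rescaling, take $\ell=\epsilon=1$, so that $\Delta=\mathcal T$. Given a failure probability $\delta\in(0,1)$ and a large absolute constant $C$, set

$$J=\lceil\log_2\kappa\rceil,\quad \eta=\frac1{400(J+1)},\quad B=\frac{100\kappa\rho d_1d_2\Delta}{\delta},\quad R=B^3,\quad L=\lceil C\log B\rceil,$$

$$s=\frac1{10L^2\sqrt{d_2}},\qquad \sigma=\frac{s}{10^5L},\qquad n=\Big\lceil\frac{C\rho L^4d_2^2}{\eta^2\sigma^2}\Big\rceil=\tilde{\mathcal O}(\rho d_2^3).$$

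The outer method is an inexact proximal point iteration. It is followed by a few steps with increasing regularization, in the spirit of [20].

**Algorithm 1: Zeroth-Order Proximal Cutting Planes (`ZO-PCP`)**

1. Set $a=0$.
2. Compute $a^+=\texttt{Prox}(a,4)$. If $4\|a^+-a\|>1/8$, set $a\leftarrow a^+$ and repeat this step.
3. For $i=0,\dots,J$, set $a\leftarrow\texttt{Prox}(a,4\cdot2^i)$. Return $a$.

The routine $\texttt{Prox}(a,\lambda)$ works with

$$\phi(x,y)=f(x,y)+\tfrac\lambda2\|x-a\|^2.$$

Let $(\hat x,\hat y)$ be the saddle point of $\phi$, and let $x(y)=\operatorname{argmin}_x\phi(x,y)$. The routine minimizes the convex dual gap

$$h(y)=\phi(\hat x,\hat y)-\phi(x(y),y).$$

It keeps a point $y^\circ$ and a number $v\ge h(y^\circ)$. It also uses two estimators, constructed in Lemma B.1. The first, $\texttt{Min}(y)$, approximates $x(y)$. The second, $U(y)$, approximates $h(y)-h(y^\circ)+2v$.

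**Algorithm 2: $\texttt{Prox}(a,\lambda)$**

Set $(x^\circ,y^\circ,v)=(a,0,R^2)$. While $\sqrt{\lambda v}>\eta(\lambda\|x^\circ-a\|+1)$, run the following phase.

1. Let $\mathcal K$ be the ball of radius $R$ about $0\in\mathbb R^{d_2}$. Repeat $4d_2L$ times:
   - **Center.** Let $z$ and $\Sigma$ be the mean and covariance of the uniform distribution on $\mathcal K$.
   - **Climb.** Draw $u_1,\dots,u_L\sim N(0,I)$. If one of the points $z\pm s\Sigma^{1/2}u_j$ has $U$-value above $12U(z)$, move $z$ there and repeat this step.
   - **Cut.** Let $x=\texttt{Min}(z)$. For $n$ independent pairs $(u,\xi)$ with $u\sim N(0,I)$, compute
     $$D=F(x,z,\xi)-F(x,z+\sigma\Sigma^{1/2}u,\xi).$$
     Clip $D$ to magnitude $\sqrt{\rho n}\,U(z)/\eta$, obtaining $\bar D$. Let $\hat G$ be the average of the vectors $\bar Du$, replaced by any nonzero vector if it vanishes. Intersect $\mathcal K$ with $\{y:\langle\hat G,\Sigma^{-1/2}(y-z)\rangle\le0\}$.
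2. Among the pairs $(x,z)$ used for cuts, let $(x^\circ,y^\circ)$ be one with the smallest $U(z)$. Halve $v$.

When the loop ends, return $x^\circ$.

The climb deliberately moves to *worse* points. It stops where typical nearby gaps are at most a constant times $h(z)+v$. By Proposition 2.1, the noise there is comparable to the margin of the cut.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, `ZO-PCP` returns an $\epsilon$-stationary point after*

$$\mathcal O\Big(\rho\,(d_1d_2+d_2^4)\,\frac{\ell\Delta}{\epsilon^2}\,\log^{\mathcal O(1)}\frac{2\kappa\rho d_1d_2\mathcal T}{\delta}\Big)$$

*two-point calls to the zeroth-order oracle.*

**Remark 1.** Up to logarithms, this improves on `ZO-SGDMSA` whenever $\kappa\gg d_2^{3/2}$, for every $d_1$. No Lipschitz bound on the sample gradients is needed.

## 4 A Lower Bound for First-order Algorithms

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

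$$\rho\ge2,\qquad \mathcal T\ge C,\qquad d_1=d_2=d,\qquad \log^C(\kappa\mathcal T)\le d\le\kappa,$$

*and put $W=\exp(c\sqrt{\log d\log\kappa})$. Consider any randomized algorithm making at most*

$$c\,\rho\,W\,\frac{\ell\Delta}{\epsilon^2}$$

*calls to the $K$-point first-order oracle, where $K\le W$. There is an instance satisfying Assumptions 1 and 2 on which its output is $\epsilon$-stationary with probability at most $1/4$. Every sample of this instance has a $\rho\ell$-Lipschitz gradient.*

For $\rho=2$ and constant $\delta$, the bound of Theorem 1 is $d^{\mathcal O(1)}\mathcal T$ throughout this range. Comparing the two theorems gives the separation.

**Corollary 3.** *Let $\rho=2$ and $C\le\mathcal T\le\kappa$.*

1. *For every $p$ there is $p'$ such that, for $\kappa=d^{p'}$ and large $d$, two-point gradient algorithms need at least $d^p$ times as many samples as `ZO-PCP` in the worst case.*
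2. *For $\kappa=\exp(d^{1/(2C)})$, `ZO-PCP` uses $d^{\mathcal O(1)}\mathcal T$ samples, whereas two-point gradient algorithms need $\exp(d^{\Omega(1)})\mathcal T$.*

**Remark 2.** The hard instance is built from convex functions that we call *locks*. A lock has $k$ levels of increasing steepness. The gradient noise of a steep level conceals the flatter levels until the steep level has been solved. Each step on a flatter level then presents a new steep problem. With $m$ steps per level, a lock costs about $m^k$ calls and has condition number $m^{\mathcal O(k^2)}$. A nonconvex chain forces the algorithm through about $\mathcal T$ independent locks.

**Remark 3.** A single level of a lock is a smoothed version of Nemirovski's max-of-affine function [21]. Hiding a chain in random directions follows [22], and a quadratic lifting from minimization to minimax problems is used in [10]. The rate $\epsilon^{-2}$ for minimization is already optimal in fixed dimension [23]. We use a simple chain in polylogarithmic dimension because locks can be attached to it.

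## 5 Conclusions

Under the SGC, two function values per sample remove the polynomial dependence on the condition number at a cost polynomial in the dimension. Stochastic gradients cannot do this. Thus first-order complexity is not a lower limit for zeroth-order minimax optimization. We have not determined the best power of $d_2$ in Theorem 1. The lower bound also leaves open the cases of concave samples and of adaptive reuse of a sample across calls.

## A Technical Preparations

**Lemma A.1 (known results).**

1. *[24] The map $y^*$ is $\kappa$-Lipschitz, and $\nabla g(x)=\nabla_xf(x,y^*(x))$ is $2\kappa\ell$-Lipschitz. The function $g+\frac\ell2\|\cdot\|^2$ is convex.*
2. *[25, 26] Let the uniform distribution on a convex body in $\mathbb R^d$ have mean zero and identity covariance. The body contains the unit ball and lies in the ball of radius $d+1$. A hyperplane within distance $t$ of the origin leaves at least a fraction $1/e-t$ of the volume on each side.*
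3. *[27] If a symmetric convex set $A$ has standard Gaussian measure at least $2/3$, then the complement of $tA$ has measure at most $2^{-t/2}$ for $t\ge1$.*
4. *[12] If $\mathsf E\|X-\mathsf EX\|^2\le V$, then $\mathcal O((1+V/t^2)L)$ independent copies of $X$ yield an estimate within distance $t$ of $\mathsf EX$, with probability at least $1-e^{-L}$.*

**Proof of Proposition 2.1.** Unbiasedness gives $\mathsf E\|\nabla_y\mathcal N\|^2\le\rho\|\nabla_yf\|^2$, and likewise for $x$. Let $y_t$ solve $\dot y_t=\nabla_yf(x,y_t)$ with $y_0=y$. This path is deterministic and converges to $y^*(x)$. By Minkowski's integral inequality,

$$\|\mathcal N(x,y_T)-\mathcal N(x,y)\|_{L^2}\le\sqrt\rho\int_0^T\|\nabla_yf(x,y_t)\|^2dt=\sqrt\rho\,\big(f(x,y_T)-f(x,y)\big).$$

Fatou's lemma gives (2) as $T\to\infty$. Integrating along $[x,x']$ instead gives (3). ∎

**Lemma A.2.** *Let $\ell=1$ and $0<\alpha<1$. With $\mathcal O(\rho d_1L/\alpha^2)$ two-point calls, one can estimate $\nabla_xf(x,y)$ to error $\alpha(\|\nabla_xf(x,y)\|+1)$, with probability at least $1-e^{-L}$.*

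*Proof.* As in [28], use a symmetric difference. With $u\sim N(0,I)$ and $\mu=\alpha/(2\sqrt{d_1})$, put

$$Y(u)=\frac{F(x+\mu u,y,\xi)-F(x-\mu u,y,\xi)}{2\mu}.$$

By Stein's identity, $\mathsf E[Yu]=\mathsf E\nabla_xf(x+\mu u,y)$, which is within $\alpha/2$ of $\nabla_xf(x,y)$.

Since $Y$ is odd, the Gaussian Poincaré inequality gives $\mathsf EY^2\le\mathsf E\|\nabla Y\|^2$. Integration by parts gives $\mathsf E[u_i^2Y^2]=\mathsf EY^2+2\mathsf E[u_iY\partial_iY]$. Young's inequality then gives $\mathsf E[u_i^2Y^2]\le2\mathsf EY^2+4\mathsf E(\partial_iY)^2$. Therefore

$$\mathsf E\|Yu\|^2\le6d_1\mathsf E\|\nabla Y\|^2\le12\rho d_1\big(\|\nabla_xf(x,y)\|^2+1\big).$$

Apply Lemma A.1(4). ∎

## B Convergence analysis of `ZO-PCP` (Algorithm 1)

"With high probability" means with conditional failure probability at most $e^{-L/4}$. We invoke $B^{\mathcal O(1)}L^{\mathcal O(1)}$ such events. For large $C$, they all hold with probability at least $1-\delta$.

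Fix $4\le\lambda\le B$ and $\|a\|\le B$. The function $\phi(\cdot,y)$ is $(3\lambda/4)$-strongly convex and $(5\lambda/4)$-smooth. Thus $x(\cdot)$ is $1/3$-Lipschitz, and $\nabla h(y)=-\nabla_yf(x(y),y)$ is $2$-Lipschitz. Using $\phi(x(y),y)\le\phi(\hat x,y)\le\phi(\hat x,\hat y)$, we obtain

$$0\le h(y)\le\|y-\hat y\|^2,\qquad \lambda\|x(y)-\hat x\|^2\le3h(y),\qquad g(\hat x)-f(\hat x,y)\le h(y).\tag{4}$$

We will show that `Prox` maintains

$$h(y^\circ)\le v,\qquad \lambda\|x^\circ-\hat x\|^2\le4v.\tag{5}$$

Assumption 1 gives $\|\nabla g(0)\|^2\le4\kappa\Delta$ and $\|y^*(0)\|^2\le2\kappa\Delta$. Also $(\lambda-1)\|\hat x-a\|\le\|\nabla g(a)\|$. Hence $\|\hat x\|\le B^2$, $\|\hat y\|\le R/2$, and (5) holds initially.

During a phase, (5) and the loop condition imply

$$\lambda\|\hat x-a\|+1\le2\sqrt{\lambda v}/\eta,\qquad \eta^2/\lambda\le v\le R^2.\tag{6}$$

Write $H(y)=h(y)+v$. Apply (3) from $(x,y)$ to $(\hat x,y)$, and then apply (2). Since $\nabla_xf(x(y),y)=\lambda(a-x(y))$, the gradient on the segment has norm at most

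$$\lambda\|\hat x-a\|+(\lambda+1)\|x(y)-\hat x\|+\|x-\hat x\|.$$

By (4) and (6), for all $x,y$,

$$\|\mathcal N(x,y)-\mathcal N(\hat x,\hat y)\|_{L^2}=\mathcal O(\sqrt\rho/\eta)\,\big(H(y)+\lambda\|x-\hat x\|^2\big).\tag{7}$$

**Lemma B.1.** *During a phase, $\tilde{\mathcal O}(\rho d_1)$ calls give, with high probability, estimates satisfying*

$$\lambda\|\texttt{Min}(y)-x(y)\|^2\le\frac{H(y)}{1000},\qquad |U(y)-(h(y)-h(y^\circ)+2v)|\le\frac{H(y)}{100}.$$

*In particular, $H(y)/2\le U(y)\le3H(y)$.*

*Proof.* Start at $x=a$ and iterate $x\leftarrow a-G/\lambda$, where $G$ is the estimate of Lemma A.2 with $\alpha=\eta/300$. The errors $e_t=\lambda\|x_t-x(y)\|$ satisfy $e_{t+1}\le e_t/2+\alpha(e_0+1)$. After $\lceil\log_2(1/\alpha)\rceil$ steps, the error is at most $3\alpha(e_0+1)$. By (4) and (6), this is at most $0.03\sqrt{\lambda H(y)}$. The last iterate is $\texttt{Min}(y)$.

It follows that $\phi(\texttt{Min}(y^\circ),y^\circ)-\phi(\texttt{Min}(y),y)$ is within $H(y)/500$ of $h(y)-h(y^\circ)$. One call estimates this difference without bias. By (7), the standard deviation is $\mathcal O(\sqrt\rho H(y)/\eta)$. Apply Lemma A.1(4) and add $2v$ to obtain $U(y)$. ∎

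**Lemma B.2.** *With high probability, one repetition in Step 1 of Algorithm 2 uses $\tilde{\mathcal O}(\rho(d_1+d_2^3))$ calls and multiplies the volume of $\mathcal K$ by a factor in $[1/4,3/4]$. If the climb ends with $h(z)\ge v/4$, then any fixed $y'\in\mathcal K$ with $h(y')\le v/100$ survives the cut with high probability.*

*Proof.* **The climb.** By Lemma B.1, each move at least doubles $H(z)$. With high probability, $\|u_j\|\le L\sqrt{d_2}$ for all $j$, so each move has length at most $1/(10L)$ in the norm $\|\Sigma^{-1/2}\cdot\|$. The first $L$ moves therefore stay within distance $0.1$ of the centroid, and hence inside $\mathcal K$. On $\mathcal K$ we have $v\le H\le5R^2<2^Lv$, so there are fewer than $L$ moves. This gives the cost bound, and Lemma A.1(2) gives the volume bound.

At the final point, write $H_z=H(z)$. All $L$ test vectors lie in the symmetric convex set

$$A=\{u:H(z\pm s\Sigma^{1/2}u)\le72H_z\}.$$

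A set of Gaussian measure below $2/3$ passes this test with probability at most $(2/3)^L$. We may thus assume that $A$ has measure at least $2/3$.

**The exact cut.** For $x=\texttt{Min}(z)$, define the convex functions

$$q(y)=\phi(\hat x,\hat y)-\phi(x,y),\qquad p(u)=q(z+\sigma\Sigma^{1/2}u)-q(z).$$

We have $q\le h$ and $q(z)\ge h(z)-H_z/1000$. Convexity and the symmetry of $A$ give

$$|q(z+ts\Sigma^{1/2}u)-q(z)|\le73tH_z\qquad(u\in A,\ 0\le t\le1).$$

For $u\in LA$, it follows that $|p(u)|$ and $|p(2u)|$ are at most $H_z/200$. Also $H(z+\sigma\Sigma^{1/2}u)\le72H_z$ there.

For arbitrary $u$, smoothness and (6) bound these three quantities by $B^{\mathcal O(1)}(1+\|u\|^2)H_z$, with an exponent independent of $C$. The complement of $LA$ has measure at most $2^{-L/2}$. For large $C$, Cauchy–Schwarz therefore gives

$$\mathsf E|p(2u)|\le H_z/100,\qquad \mathsf Ep(u)^4+\mathsf EH(z+\sigma\Sigma^{1/2}u)^4=\mathcal O(H_z^4).\tag{8}$$

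Let $G=\mathsf E[p(u)u]=\mathsf E\nabla p(u)$ and $w=\Sigma^{-1/2}(y'-z)/\sigma$. By convexity,

$$\langle\nabla p(u),w-u\rangle\le p(w)-p(u),\qquad \langle\nabla p(u),u\rangle\le p(2u)-p(u),\qquad \mathsf Ep(u)\ge0.$$

Since $h(z)\ge v/4$ implies $h(z)\ge H_z/5$, we conclude that

$$\langle G,w\rangle\le p(w)+\mathsf Ep(2u)\le h(y')-h(z)+0.011H_z\le-H_z/6.\tag{9}$$

**The estimated cut.** Put $e=w/\|w\|$ and $V=\rho U(z)^2/\eta^2$. We have $\mathsf E[D\mid u]=p(u)$ and $\lambda\|x-\hat x\|^2=\mathcal O(H_z)$. By (7), (8) and Cauchy–Schwarz,

$$\mathsf E\big[D^2(1+\langle u,e\rangle^2)\big]=\mathcal O(V).$$

Clipping at $\sqrt{Vn}$ thus changes the mean of $D\langle u,e\rangle$ by $\mathcal O(\sqrt{V/n})$.

With high probability, $|\langle u,e\rangle|\le L$ for all $n$ draws. Inserting the indicator of this condition changes the mean by at most $\sqrt{Vn}\,e^{-L^2/2}\le\sqrt{V/n}$. The resulting summands have variance $\mathcal O(V)$ and magnitude at most $L\sqrt{Vn}$. Bernstein's inequality gives, with high probability,

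$$|\langle\hat G-G,e\rangle|=\mathcal O(L^2\sqrt{V/n}).$$

By Lemma A.1(2), $\|w\|\le(d_2+2)/\sigma$. The choice of $n$ now gives $|\langle\hat G-G,w\rangle|<H_z/6$. By (9), $y'$ survives. ∎

**Lemma B.3.** *Let $\Gamma=\lambda\|\hat x-a\|=\|\nabla g(\hat x)\|$. On the high-probability events of this section, $\texttt{Prox}(a,\lambda)$ uses $\tilde{\mathcal O}(\rho(d_1d_2+d_2^4))$ calls and returns $x^\circ$ with*

$$\lambda\|x^\circ-\hat x\|\le4\eta(\Gamma+1).\tag{10}$$

*Proof.* For the analysis of a phase, draw $y'$ uniformly from the ball of radius $\sqrt v/10$ about $\hat y$, independently of the phase. It lies in the initial body and satisfies $h(y')\le v/100$. By the volume bound, it belongs to the final body with probability at most

$$(3/4)^{4d_2L}(10R/\sqrt v)^{d_2}\le e^{-L/2}.$$

It is therefore removed with high probability. By Lemma B.2, some cut point then has $h(z)<v/4$.

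By Lemma B.1, the selected pair satisfies $h(y^\circ)\le0.28v$. With (4), this also gives $\lambda\|x^\circ-\hat x\|^2\le v$. Thus (5) holds after $v$ is halved.

By (6), there are $\mathcal O(\log B)$ phases. At termination, (5) gives $\lambda\|x^\circ-\hat x\|\le2\eta(\lambda\|x^\circ-a\|+1)$, which implies (10). ∎

**Proof of Theorem 1.** Let $\bar g(a)=\min_x\{g(x)+2\|x-a\|^2\}$, and let $e$ denote the left side of (10). Whenever Step 2 of Algorithm 1 moves, (10) gives $\Gamma\ge0.1$ and $e\le0.11\Gamma$. Hence

$$\bar g(a^+)\le g(\hat x)+2\|\hat x-a^+\|^2=\bar g(a)-\frac{\Gamma^2-e^2}{8}\le\bar g(a)-\frac{\Gamma^2}{10}.$$

Since $\bar g(0)-\inf\bar g\le\Delta$, there are at most $1000\Delta$ moves. Each has length at most $2.8\Gamma^2$, so their total length is at most $28\Delta$. When Step 2 stops, (10) gives $\Gamma\le0.14$.

In Step 3, index the quantities by $i$, with $\lambda_i=4\cdot2^i$ and $\Gamma_0\le0.14$. The proximal objective is $(\lambda-1)$-strongly convex, so for every $x$,

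$$\Gamma\le\frac{\lambda}{\lambda-1}\|\nabla g(x)\|+3\lambda\|x-a\|.$$

Taking $x=\hat x_i$ in subproblem $i+1$ gives $\Gamma_{i+1}\le(1+2/\lambda_{i+1})\Gamma_i+6e_i$. The product of the factors $1+2/\lambda_{i+1}$ is below $1.65$. By (10) and induction,

$$\Gamma_i\le1.65(0.14+48\eta J)<1/2\qquad(i\le J).$$

All centers have norm at most $28\Delta+1\le B$, as required in Lemma B.3. Finally, $\lambda_J\ge4\kappa$, so the output satisfies

$$\|\nabla g(a)\|\le\Gamma_J+2\kappa e_J/\lambda_J\le1.$$

There are $\mathcal O(\Delta+J)$ calls to `Prox`, which gives the stated complexity. ∎

## C Analysis of the lower bound (Theorem 2)

Auxiliary notation in this appendix is independent of Appendix B.

### C.1 Samples with rounded gradients

**Lemma C.1.** *Let $\varphi:\mathbb R^q\to\mathbb R$ have an $L$-Lipschitz gradient, and let $\varrho\ge0$ be $L$-Lipschitz. Let $0<\zeta\le c/q$, for a small absolute constant $c$. There is a rule producing random functions $\varphi_\xi$, with the law of $\xi$ depending only on $q$ and $\zeta$, such that:*

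1. *Values and gradients are unbiased, $\|\nabla\varphi_\xi-\nabla\varphi\|\le\varrho$, and $\nabla\varphi_\xi$ is $L\zeta^{-13}$-Lipschitz.*
2. *Given $\xi$, the vector $\nabla\varphi_\xi(y)$ is determined by $(\varphi,\varrho)$ on any ball about $y$ of radius greater than $\varrho(y)/L$.*
3. *If $(\varphi',\varrho')$ is another such pair and*
   $$\|\nabla\varphi(y)-\nabla\varphi'(y)\|+|\varrho(y)-\varrho'(y)|\le\zeta^{10}\varrho(y),$$
   *then $\nabla\varphi_\xi(y)=\nabla\varphi'_\xi(y)$ with probability $1-\mathcal O(\zeta)$.*

*Proof.* Let $\xi=(\vartheta,U,U',J)$ have independent components. Here $\vartheta$ is uniform on $[0,1]$, and $U,U'$ are uniform on $[0,1]^q$. The variable $J$ equals $1$ with probability $1-\zeta$ and $1-1/\zeta$ otherwise, so $\mathsf EJ=0$.

For each scale $s\in2^{\vartheta+\mathbb Z}$, tile the space by cubes of side $w=\zeta^{10}s/L$, centered on $w(U+\mathbb Z^q)$. Keep a cube if its center $o$ satisfies $\varrho(o)/s\in[1+\zeta,2-\zeta]$. Then $s<\varrho<2s$ throughout that cube, so the kept cubes have disjoint interiors.

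Let $G_o$ be the nearest point to $\nabla\varphi(o)$ in the lattice $\zeta^6s(U'+\mathbb Z^q)$. Fix a smooth product cutoff $\Theta$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^q$ and equal to $1$ on $[-\frac12+\zeta^2,\frac12-\zeta^2]^q$. We may take $\|\nabla\Theta\|\le\zeta^{-3}$ and $\|\nabla^2\Theta\|\le\zeta^{-6}$. On a kept cube, define

$$\varphi_\xi(y)=\varphi(y)+J\,\Theta\Big(\frac{y-o}{w}\Big)\big[\varphi(o)+\langle G_o,y-o\rangle-\varphi(y)\big].$$

Elsewhere set $\varphi_\xi=\varphi$.

The bracket has magnitude at most $q\zeta^6sw$. Its gradient has norm at most $\sqrt q\zeta^6s$ and is $L$-Lipschitz. By the product rule, each correction has an $\mathcal O(L\zeta^{-12})$-Lipschitz gradient of norm at most $s$. Disjointness of the supports and $\mathsf EJ=0$ give part 1. Part 2 follows from the construction.

Part 3 is immediate if $\varrho(y)=0$. Otherwise, take the scale with $\varrho(y)/s\in[1,2)$. Except with probability $\mathcal O(\zeta)$, this ratio lies in $[1+2\zeta,2-2\zeta]$, the cutoff equals $1$ near $y$, and $J=1$. The cube is then kept for both pairs, and the two answers are $G_o$ and $G'_o$. The vectors being rounded differ by at most $(2+\sqrt q)\zeta^{10}s$. The shift $U'$ separates them with probability $\mathcal O(q\zeta^4)$. ∎

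### C.2 Locks

Fix a sufficiently large integer $m$ and integers $1\le k,n\le m$. Set

$$N=(m+1)^k,\qquad b=m^6,\qquad \gamma=m^{-2},\qquad \nu=\gamma/10,\qquad \theta=m^{-C_1},$$

where $C_1$ is a large absolute constant.

A *secret* is a random unit vector with entries $\pm b^{-1/2}$ on $b$ prescribed coordinates of a block of variables. All signs are independent and uniform. A point is *generic* for a secret $u$ if the corresponding block $w$ satisfies $|\langle u,w\rangle|\le\gamma\|w\|/20$. By Hoeffding's inequality, for a point independent of $u$,

$$\Pr(\text{not generic for }u)\le2e^{-m^2/800}.\tag{11}$$

**One level.** Let $u_1,\dots,u_m\in\mathbb R^{mb}$ be secrets with disjoint supports, and put $u_{m+1}=0$. Define

$$a_0(w)=\|w\|^2-1,\qquad a_i(w)=-\langle u_i,w\rangle-i\gamma\quad(1\le i\le m+1),$$

$$V(w)=\mathsf E_X\max_i\,(a_i(w)+X_i).$$

The $X_i/\gamma$ are independent, with a fixed smooth symmetric density supported on $[-1/20,1/20]$. The function $V$ is smooth and convex, and $\max_ia_i\le V\le\max_ia_i+\gamma/20$. Locally, it ignores every term more than $\gamma/10$ below the maximum. In particular, $p(w)=V(w)-\|w\|^2+1$ vanishes for $\|w\|\ge1.9$.

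The point $w^\circ=\sum_{i\le m}(m+2-i)\gamma u_i$ has norm at most $1/2$, and $V(w^\circ)=-(m+1)\gamma$. Comparison with $w^\circ$ when $\|w\|\le2$, and direct calculation otherwise, give

$$V(w)\ge-(m+0.8)\gamma\quad\Longrightarrow\quad\|\nabla V(w)+2\nu w\|\ge0.07\gamma.\tag{12}$$

Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[-0.3,0.3]$ and supported in $[-0.4,0.4]$. The weights

$$\omega_i(w)=\theta\chi(V(w)/\gamma+i),\qquad 1\le i\le m+1,$$

have disjoint supports inside the unit ball.

**Recursion.** At depth zero, put $P=0$. At depth $j$, take fresh secrets $u_1,\dots,u_m$ and independent depth-$(j-1)$ functions $P_1,\dots,P_{m+1}$. These *children* share the same $j-1$ blocks of variables $v$. Define

$$P(w,v)=p(w)+\sum_{i=1}^{m+1}\omega_i(w)^2P_i\big(v/\omega_i(w)\big),\qquad H=(1+\nu)\|\cdot\|^2+P.\tag{13}$$

Terms with zero weight are zero. We call $H$ a *lock*. Its $(m+1)^j-1$ secrets are ordered as

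$$\text{child }1,\ u_1,\ \text{child }2,\ u_2,\ \dots,\ u_m,\ \text{child }m+1.$$

Call $P$ *$M$-tame* if $|P|$, $\|\nabla P\|$ and the Lipschitz constant of $\nabla P$ are at most $M$, and its gradient in a block vanishes whenever that block has norm at least $2$.

**Lemma C.2.** *Let the $P_i$ be $M$-tame on at most $m$ blocks, with $M=m^{\mathcal O(1)}$. Let the weights $\omega_i$ be smooth and $[0,\theta]$-valued, with disjoint supports and first two derivatives bounded by $\theta M$. Then $\Psi(w,v)=\sum_i\omega_i^2P_i(v/\omega_i)$ is $C^1$. Where $\omega_i>0$,*

$$\nabla_v\Psi=\omega_i\nabla P_i(v/\omega_i),\qquad \|\nabla_w\Psi\|\le\omega_i\theta m^{\mathcal O(1)}.\tag{14}$$

*The gradient is zero where all weights vanish. Moreover, $\nabla_w\Psi$ is Lipschitz in $(w,v)$, and $\nabla_v\Psi$ is Lipschitz in $w$, with constants $\theta m^{\mathcal O(1)}$. The exponents do not depend on $C_1$.*

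*Proof.* Differentiation gives the first formula and

$$\nabla_w\Psi=\omega_iS_i(v/\omega_i)\nabla\omega_i,\qquad S_i(t)=2P_i(t)-\langle t,\nabla P_i(t)\rangle.$$

Let $\Pi$ project each block onto the ball of radius $2$. By tameness, $\nabla P_i$ and $S_i$ are unchanged by composition with $\Pi$. Both are therefore bounded and Lipschitz with constants $m^{\mathcal O(1)}$.

For either of these maps $T$, the map $(\omega,v)\mapsto\omega T(v/\omega)$ is $m^{\mathcal O(1)}$-Lipschitz, because $\omega\|\partial_\omega\Pi(v/\omega)\|\le2\sqrt m$ almost everywhere. It extends by zero to $\omega=0$. When two points are compared, at most two indices $i$ contribute. The claims follow. ∎

The functions $p$ and $\omega_i/\theta$, with their first two derivatives, are bounded by some $M_0=m^{\mathcal O(1)}$. Call $P$ *$\mu$-weakly convex* if $P+\frac\mu2\|\cdot\|^2$ is convex. Then $p$ is $2$-weakly convex. For fixed $w$, the function $\Psi(w,\cdot)$ inherits the smoothness and weak-convexity constants of the children.

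By Lemma C.2, for large $C_1$ the remaining terms add at most $\nu/(m+1)$ to these constants at each level. Induction gives

$$P\text{ is }(M_0+1)\text{-tame and }\Big(2+\frac{j\nu}{m+1}\Big)\text{-weakly convex at depth }j\le k.\tag{15}$$

These bounds also hold when some secrets are replaced by zero.

Let $\Lambda\ge1/\theta$ and $D_j=\operatorname{diag}(I,\Lambda I,\dots,\Lambda^{j-1}I)$, with the first block acting on $w$. Write $H^{[t]}$ for the lock in which all secrets after the $t$-th are replaced by zero.

**Lemma C.3.** *Let $H$ have depth $j\le k$, and let $1\le t<(m+1)^j$. At a point that is generic for all secrets numbered $t$ or higher,*

$$\|D_j\nabla H\|\ge\frac\gamma{20},\qquad \|D_j\nabla(H-H^{[t]})\|\le\frac{j\,m^{\mathcal O(1)}}{\Lambda}\|D_j\nabla H\|.$$

*Proof.* We use induction on $j$. If $\|w\|\ge2$, both gradients equal $2(1+\nu)(w,v)$. So assume $\|w\|<2$. Whenever the premise of (12) holds, (14) gives $\|\nabla_wH\|\ge\gamma/20$.

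Let secret $t$ be $u_i$ or belong to child $i$. In both locks, $|a_l+l\gamma|\le\gamma/10$ for all $l\ge i$. Thus, near $w$, the terms $a_l$ with $l>i$ are ignored, and the weights $\omega_l$ with $l>i$ vanish.

If secret $t$ is $u_i$, the two locks agree near the point and (12) applies. This also covers $j=1$.

Suppose that secret $t$ belongs to child $i$, whose lock is $H_i$. Where $\omega_i>0$, the $v$-part of $D_j\nabla H$ is

$$\Lambda\omega_iD_{j-1}\nabla H_i(v/\omega_i).$$

Genericity is scale invariant, so the induction hypothesis applies to the child. This part therefore has norm at least $\Lambda\omega_i\gamma/20$. There are two cases.

- **$\max_{l<i}a_l>-(i-0.2)\gamma$.** The term $a_i$ is ignored, so both locks have the same $V$ and weights near $w$, and (12) applies. If $\omega_i=0$, their gradients agree. Otherwise, by (14), their $w$-gradients differ by at most $\omega_im^{\mathcal O(1)}$.
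- **$\max_{l<i}a_l\le-(i-0.2)\gamma$.** In both locks, $V/\gamma+i\in[-0.1,0.25]$, so $\omega_i=\theta$. The $v$-part gives the required lower bound. The $w$-gradients differ by at most $2M_0=\omega_im^{\mathcal O(1)}$.

In each case, the $v$-parts have the relative error given by the induction hypothesis. The $w$-parts add a relative error of at most $m^{\mathcal O(1)}/\Lambda$. ∎

### C.3 A nonconvex chain of locks

Let $\pi(r)=1/(1+r^2)$. Fix smooth monotone functions with values in $[0,1]$ as follows:

- $\beta=1$ on $[0,0.3]$, and $\beta=0$ on $[0.4,\infty)$.
- $\sigma=1$ on $[0,0.2]$, $\sigma=0$ on $[0.5,\infty)$, and $\sigma'\le-1$ on $[0.3,0.4]$.
- $\psi_+=1$ on $[0,0.5]$, and $\psi_+=0$ on $[0.6,\infty)$.
- $\psi_-=0$ on $[0,0.8]$, and $\psi_-=1$ on $[0.9,\infty)$.

The variable $z$ has blocks $z_{l,-},z_{l,+}\in\mathbb R^b$ for $1\le l\le n$. We define functions $(A,I)$ at the nodes of a binary tree of height $n$. At a leaf, $(A,I)=(0,1)$.

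A node of height $l$ has children $(A_-,I_-)$ and $(A_+,I_+)$, and fresh secrets $e_-,e_+$. With $r_\pm=\|2^{-l/2}z_{l,\pm}-e_\pm\|$ and $E_l=3l2^l$, put $I=\beta(r_+)$ and

$$\begin{aligned}A={}&(1-\beta(r_-))\big[A_-+2^lI_-\pi(r_-)\big]\\&+\beta(r_-)\big[E_{l-1}+2^l+A_++2^lI_+\pi(r_+)\big]+2^l\sigma(r_-).\end{aligned}\tag{16}$$

Define

$$\Phi(z)=-A_{\rm root}(z)+\sum_{l,\pm}\big(\|z_{l,\pm}\|-2^{l/2}\big)_+^2.$$

Give each leaf $\iota$ an independent depth-$k$ lock, with function $P_\iota$ as in (13). Its weight is $\Omega_\iota(z)=\theta\prod\psi_\pm(r_-)$. The product runs over the ancestors of the leaf, and each sign records which child contains the leaf. These weights have disjoint supports, and their first two derivatives are $\mathcal O(\theta n^2)$.

Order the *items*, meaning the locks and the outer secrets, recursively as

$$\text{child }-,\ e_-,\ \text{child }+,\ e_+.$$

Number the outer secrets $e_1,\dots,e_{\bar t}$ in this order, with distances $r_1,\dots,r_{\bar t}$. The outer secret immediately after a lock is its *key*.

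We say that $z$ *misses* $e_t$ if $r_t(z)>0.95$. A point that is generic for $e_t$ misses it. To *delete* an item, set $r_t\equiv\infty$ or $P_\iota=0$.

**Lemma C.4.**

1. *We have $-E_n\le\Phi\le\|z\|^2$, and $\nabla\Phi$ is $\mathcal O(n^2)$-Lipschitz. This remains true after deletions.*
2. *If $\|\nabla\Phi(z)\|<1/20$, then $r_{\bar t}(z)\le0.4$.*
3. *Suppose that $z$ misses $e_t,\dots,e_{\bar t}$. Within distance $0.05$ of $z$, all locks after $e_t$ have zero weight, and deleting the items after $e_t$ changes neither $\Phi$ nor the weights.*
4. *If, in addition, $e_t$ is the key of $\iota$, deleting $e_t$ leaves the weights unchanged near $z$. It changes $\nabla\Phi(z)$ by $\mathcal O(n)\Omega_\iota(z)/\theta$.*

*Proof.* (1) Induction in (16) gives $0\le A\le E_l$. The children $A_\pm$ enter through a convex combination. Hence the gradient and Hessian bounds satisfy

$$G_l\le G_{l-1}+\mathcal O(l2^{l/2}),\qquad M_l\le M_{l-1}+\mathcal O(l+2^{-l/2}G_{l-1}).$$

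Thus $M_n=\mathcal O(n^2)$. The penalty in $\Phi$ has a $2$-Lipschitz gradient.

(2) Suppose $r_{\bar t}>0.4$, so that $I<1$ at the root. We descend the tree while keeping $I<1$, which implies $r_+>0.3$. If $r_-\in[0.3,0.4]$, stop with $r=r_-$. Otherwise, $\beta(r_-)$ is locally $0$ or $1$ and selects one child $\pm$. If $I_\pm=1$, stop with $r=r_\pm$, and otherwise move to that child. The descent stops at some height $l\ge1$, with $r\ge0.3$.

Locally, $A_{\rm root}$ depends on the chosen block only through $A$ and a nonnegative multiple of $I$ at the stopping node. The second bracket in (16) is at least the first, and $\beta,\sigma,\pi$ are nonincreasing. In every stopping case, therefore,

$$\partial A_{\rm root}/\partial r\le-2^l|\pi'(r)|.$$

Move the chosen block at unit speed toward $2^{l/2}$ times its secret. The penalty of this block is convex and vanishes at that target. Thus $\Phi$ decreases at rate at least $|\pi'(r)|+(r-2)_+^2/r$, which exceeds $1/20$ for $r\ge0.3$.

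(3) All cutoffs of missed secrets are constant on the stated ball. For $s>t$, the remaining occurrence of $e_s$ is the term $\pi(r_s)$. In the expansion of (16), it carries the factor $\beta(r_{s-1})=0$. This factor is $I_\pm$ at heights $l\ge2$. At height one, it is the switch $\beta(r_-)$ of the node or of an ancestor. Similarly, the weight of a later lock contains the factor $\psi_+(r_s)=0$, where $e_s$ immediately precedes that lock.

(4) The deleted term is $2\pi(r_t)$ times a product of at most $n$ switches, so its gradient is $\mathcal O(n)$. It vanishes near $z$ unless $r_-\le0.4$ at every ancestor that has $\iota$ in its $+$ child. In that case, all the corresponding factors $\psi_+$ equal $1$. At the other ancestors, $e_-$ has index at least $t$ and is missed, so $\psi_-=1$. Hence $\Omega_\iota(z)=\theta$. ∎

### C.4 The minimax instance

Set $\zeta=m^{-9}N^{-2}$ and $\Lambda=m^{C_2}\zeta^{-10}=N^{\mathcal O(1)}$, for a large absolute constant $C_2$. Write $y=(z,\tilde v)$ and $v=\Lambda D_k\tilde v$. The dimension of $y$ is $q\le3m^8$. Define

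$$\varphi(y)=\Phi(z)-(1+\nu)\|v\|^2-\sum_\iota\Omega_\iota(z)^2P_\iota\big(v/\Omega_\iota(z)\big),$$

$$f(x,y)=\varphi(y)-L_0\|z-x\|^2,$$

where $L_0$ is a sufficiently large constant multiple of $n^2$. Increasing $C_1$ if necessary, Lemma C.2 and (15) show that $f$ is $\nu$-strongly concave in $(z,v)$. It is therefore $\nu$-strongly concave in $y$.

Lemma C.4(1) gives $g(0)\le1$, $\inf g\ge-E_n-1$ and $f(0,0)\ge-E_n-1$. Both initial gaps are thus $\mathcal O(n2^n)$.

At the maximizer $y^*(x)=(z^*,\tilde v^*)$, we have

$$\nabla g(x)=2L_0(z^*-x)=\nabla_z\varphi(y^*).$$

By (14), this differs from $\nabla\Phi(z^*)$ by less than $1/40$. Lemma C.4(2) now gives

$$\|\nabla g(x)\|\le1/40\quad\Longrightarrow\quad x\text{ does not miss }e_{\bar t}.\tag{17}$$

Apply Lemma C.1 with

$$\varrho=\min\{\|\nabla_{\tilde v}\varphi\|,\Lambda^{k+1}\},\qquad L=\Lambda^{2k+1},$$

and put $F_0(x,y,\xi)=\varphi_\xi(y)-L_0\|z-x\|^2$. The $x$-gradient is exact and contains no secrets. The noise in the $y$-gradient has norm at most $\varrho\le\|\nabla_yf\|$. Hence Assumption 2 holds with $\rho=2$.

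The same rule defines samples for instances with deleted items or zeroed secrets. In all cases $\varrho/L<0.05$.

**Lemma C.5.** *Let $e_t$ be the key of $\iota$, and let $1\le s<N$. Obtain $\varphi'$ by deleting all items after lock $\iota$ and zeroing the secrets of that lock after its $s$-th. Suppose that $z$ misses $e_t,\dots,e_{\bar t}$, and that $v$ is generic for the secrets of the lock numbered $s$ or higher. Then $\nabla\varphi_\xi(y)=\nabla\varphi'_\xi(y)$ with probability $1-\mathcal O(\zeta)$.*

*Proof.* If $\Omega_\iota(z)=0$, the exact gradients agree by Lemma C.4(3)–(4). Otherwise,

$$\nabla_{\tilde v}\varphi=-\Omega_\iota\Lambda D_k\nabla H_\iota(v/\Omega_\iota).$$

By Lemma C.3, this has norm at least $\Omega_\iota\Lambda\gamma/20$. Passing to $\varphi'$ changes it by a relative error of at most $m^{\mathcal O(1)}/\Lambda$. By (14) and Lemma C.4(4), the $z$-gradients differ by at most $\Omega_\iota m^{\mathcal O(1)}$.

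Tameness also bounds the total difference by $m^{\mathcal O(1)}\Lambda^k$. In all cases, therefore,

$$|\varrho(y)-\varrho'(y)|\le\|\nabla\varphi(y)-\nabla\varphi'(y)\|\le m^{\mathcal O(1)}\varrho(y)/\Lambda.$$

For large $C_2$, Lemma C.1(3) applies. ∎

**Proof of Theorem 2.** First consider the oracle $F_0$, with at most $N$ points per call. Fix the algorithm's internal randomness. Treat its output $\bar x$ as an extra call with $z=\bar x$, and pad the run with further calls.

Let $T_t$ be the first call containing a point that fails to miss one of $e_t,\dots,e_{\bar t}$, and put $T_0=0$. These times are nondecreasing. We claim that for every key $e_t$,

$$\Pr\big(T_{t-1}\le2^nN\ \text{ and }\ T_t-T_{t-1}<N\big)\le0.01.\tag{18}$$

Run a simulation with the same algorithm and the same samples $\xi$, in two parts.

- In the first part, answer from the instance with all items after $e_{t-1}$ deleted. This part ends just before the first call containing a point that does not miss $e_{t-1}$. Stop if there is no such call by time $2^nN$. The part is empty if $t=1$.
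- In the second part, answer the $s$-th call, for $s<N$, from the instance $\varphi'$ of Lemma C.5. Stop when the $N$-th call is issued.

All simulated queries are independent of $e_t,\dots,e_{\bar t}$. The $s$-th call of the second part is independent of the lock secrets numbered $s$ or higher. There are $\exp(\mathcal O(m\log m))$ relevant pairs of a query point and a secret. By (11), all of them are generic except with probability $o(1)$ as $m\to\infty$.

As long as this genericity holds, the answers in the first part equal the true answers, by Lemmas C.4(3) and C.1(2). In the second part, condition on the instance and the past at each call. The sample is fresh, so Lemma C.5 bounds the total probability of a discrepancy by $\mathcal O(N^2\zeta)=o(1)$.

Outside these events, the real and simulated runs agree. All $N$ calls of the second part then miss $e_t,\dots,e_{\bar t}$. This proves (18).

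There are $2^n$ keys. If $T_{\bar t}\le2^nN/2$, the event in (18) holds for at least half of them. By Markov's inequality, this has probability at most $0.02$. By (17), an algorithm making at most $2^nN/2-1$ calls therefore succeeds with probability at most $0.02$.

For general $\rho\ge2$, let $F=(\rho/2)YF_0$, where $Y$ is an independent Bernoulli variable with mean $2/\rho$. Assumption 2 holds, and calls with $Y=0$ carry no information. Among $\rho2^nN/50$ calls, at most $0.4\cdot2^nN$ have $Y=1$, with probability at least $0.9$. The success probability is thus at most $0.12$. Averaging over the secrets gives a fixed instance with this property.

It remains to match the parameters. Replace $y$ by $y/\sqrt{L\zeta^{-13}}$. This preserves $g$, the initial gaps, Assumption 2 and the information in the oracle. Now $f$ and all samples $F_0$ are $\mathcal O(n^2)$-smooth. For an absolute constant $C_3\ge9$, the instance has condition number at most $(m+1)^{C_3k^2}$. At accuracy $1/40$, its value of $\ell\Delta/\epsilon^2$ is at most $C_3n^32^n$.

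Choose

$$m+1=\lfloor d^{1/C_3}\rfloor,\qquad k=\Big\lfloor\sqrt{\log\kappa/\log d}\Big\rfloor,$$

and let $n$ be the largest integer with $C_3n^32^n\le\mathcal T$. For large $C$, the hypotheses ensure that $m$ is sufficiently large, $1\le k\le m$, and $1\le n^3\le\sqrt m$. The dimension is at most $d$, and the condition number is at most $d^{k^2}\le\kappa$.

Pad $x$ with unused coordinates and $y$ with a known negative quadratic. Rescale the values and the variables to obtain the prescribed $\ell$ and $\epsilon$. Both gaps are then at most $\Delta$. Finally,

$$2^nN=\Omega(\mathcal TN/n^3)=\Omega(\mathcal T\sqrt N),\qquad \log N=\Omega\big(\sqrt{\log d\log\kappa}\big).$$

Taking $c$ small enough completes the proof. ∎
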